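# On the best polynomial-time approximation ratio for Tikhonov regularized correction of absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The Tikhonov regularized correction of an absolute value equation minimizes $\|Ax-|x|-b\|^2/(1+\|x\|^2)+\lambda\|x\|^2$. Existing convergence theory guarantees a critical point. We ask how close to the global minimum one can get in polynomial time. The answer involves a constant $\rho(\lambda)$, defined by a variational problem for planar random vectors and independent of the dimension and the data. For $0<\lambda\le 1/20$, a semidefinite relaxation followed by line searches in Gaussian directions attains the ratio $(1+\varepsilon)\rho(\lambda)$ in randomized polynomial time, and every ratio below $\rho(\lambda)$ is NP-hard. In this range, $1+0.45/\lambda\le\rho(\lambda)\le 1+0.56/\lambda$. If only the right-hand side is corrected, the same two statements hold for every $\lambda>0$. For the full correction with arbitrary $\lambda$, we prove upper and lower bounds of the same order $1+\Theta(\lambda^{-1}+\lambda^{-1/2})$. Its exact threshold for $\lambda>1/20$ is left open.

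**Keywords** Absolute value equation, Optimal correction, Tikhonov regularization, Semidefinite relaxation, Hardness of approximation.

**Mathematics Subject Classifications (2020)** 90C26, 90C32, 90C22, 68Q17

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation (AVE) asks for a vector $x$ with

$$Ax-|x|=b, \tag{1.1}$$

where the absolute value is taken entrywise. It is equivalent to the linear complementarity problem [15], and deciding its solvability is NP-hard [14]. A survey can be found in [9].

When (1.1) has no solution, one looks for a small change of the data that restores solvability. Changing only $b$ leads to a least-squares problem [10], whose Tikhonov regularization with parameter $\lambda>0$ is

$$\min_x\ G(x):=\|Ax-|x|-b\|^2+\lambda\|x\|^2. \tag{1.2}$$

Changing both $A$ and $b$ leads to the model

$$\min_{x,E,r}\ \|E\|_F^2+\|r\|^2+\lambda\|x\|^2\quad\text{s.t.}\quad (A+E)x-|x|=b+r; \tag{1.3}$$

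see [11, 16]. For fixed $x$, the best correction is $r=(Ax-|x|-b)/(1+\|x\|^2)$ and $E=-rx^T$. Hence (1.3) reduces to

$$\min_x\ F(x):=\frac{\|Ax-|x|-b\|^2}{1+\|x\|^2}+\lambda\|x\|^2. \tag{1.4}$$

Hashemi and Ketabchi [8] treated (1.4) numerically by smoothing and Dinkelbach's approach [4]. Chen and Han [3] proved that the whole sequence generated by a proximal gradient method converges to a critical point of $F$. For the unregularized least-squares model, Xiao, Zhang and Zhong [20] gave matrix conditions under which stationary points have zero residual, and left global optimality for inconsistent systems aside.

A critical point need not give a good correction. Take $n=1$, $A=0$ and $b>0$. Then $x=0$ is a strict local minimizer with $F(0)=b^2$, whereas $F(\sqrt b)\le(2+\lambda)b$. The quotient of these values is unbounded for every fixed $\lambda$.

This paper determines what can be guaranteed relative to the global minimum. We define a constant $\rho(\lambda)$ satisfying $1+(1-2/\pi)/\lambda\le\rho(\lambda)\le1+1/\lambda$ and prove the following for rational data.

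- For (1.4) with $\lambda\le1/20$, the ratio $(1+\varepsilon)\rho(\lambda)$ is attainable in randomized polynomial time, with no assumption on $A$ or $b$. Every ratio below $\rho(\lambda)$ is NP-hard.
- For (1.2), the same holds for every $\lambda>0$.
- For (1.4) with any $\lambda>0$, the ratio $1+2/\sqrt\lambda+4/\lambda$ is attainable up to a factor $1+\varepsilon$. Every ratio below $\rho(\lambda)$ is NP-hard, and so is the ratio $1+1/(9\sqrt\lambda)$.

For the value $\lambda=10^{-2}$ used in the experiments of [3], the threshold lies between $46$ and $57$. The third statement shows that the first needs some restriction on $\lambda$.

Gaussian rounding of semidefinite relaxations goes back to Goemans and Williamson [5] and Nesterov [18]. Raghavendra [19] showed, for constraint satisfaction problems and under the Unique Games Conjecture, that rounding and hardness can be matched without evaluating their common constant. Our reduction uses a central limit argument in the manner of Kindler, Naor and Schechtman [13], together with the subspace encoding of smooth label cover of Guruswami, Raghavendra, Saket and Wu [7] and Briët, Regev and Saket [2]. The trust-region step of our algorithm borrows from the treatment of regularized total least squares by Beck and Ben-Tal [1].

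The main new difficulty is that $F$ is not separable. An optimal rounding has to damp its Gaussian part, and damping shrinks the denominator of $F$. Lemmas 3.2 and 3.3 show that this costs nothing in the worst-case ratio when $\lambda\le 1/20$.

The rest of the paper is arranged as follows. Section 2 defines and estimates $\rho(\lambda)$. Section 3 presents the algorithm and its guarantees. Section 4 proves the hardness results, and Section 5 concludes.

## 2 Notations and preliminaries

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $t_+=\max\{t,0\}$. The letter $\Gamma$ denotes a standard normal variable, and

$$\kappa:=\mathbb E|\Gamma|=\sqrt{2/\pi}=0.79788\ldots$$

We write

$$R(x)=\|Ax-|x|-b\|^2,\qquad \Psi(R,S)=\frac{R}{1+S}+\lambda S,\qquad \varphi_\mu(x,y)=(y-|x|)^2+\mu x^2,$$

where $\mu>0$ and $\varphi_\mu$ is a function on $\mathbb R^2$. Thus $F(x)=\Psi(R(x),\|x\|^2)\le G(x)$. The minima of $F$ and $G$ are $F^*$ and $G^*$.

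### 2.1 Test systems and the threshold constant

For a random vector $W$ and $\theta\ge0$, the *$\theta$-Gaussian version* $W^\theta$ is the Gaussian vector with mean $\mathbb EW$ and covariance $\theta^2\operatorname{Cov}W$. This operation commutes with linear maps.

**Definition 2.1 (Test system)** *A test system $\mathcal T$ is a finite list of random vectors $W_j=(X_j,Y_j)$ in $\mathbb R^2$, each taking finitely many values. We set*

$$R_{\mathcal T}=\sum_j\mathbb E(Y_j-|X_j|)^2,\qquad S_{\mathcal T}=\sum_j\mathbb EX_j^2,\qquad V_{\mathcal T}=\sum_j\operatorname{Var}X_j,$$

$$h_\mu(\mathcal T)=R_{\mathcal T}+\mu S_{\mathcal T},\qquad g_\mu(\mathcal T,\theta)=\sum_j\mathbb E\,\varphi_\mu(W_j^\theta).$$

The function $g_\mu$ is continuous in $\theta$, the means and the covariances, and $g_\mu(\mathcal T,\theta)\ge\mu\theta^2V_{\mathcal T}$. Both $h_\mu$ and $g_\mu$ are additive under concatenation of lists. Multiplying all $W_j$ by $t\ge0$ multiplies both by $t^2$.

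**Definition 2.2 (Threshold constant)** *For $\lambda>0$, let*

$$\rho(\lambda)=\sup_{\mathcal T:\ h_\lambda(\mathcal T)>0}\ \inf_{\theta\ge0}\ \frac{g_\lambda(\mathcal T,\theta)}{h_\lambda(\mathcal T)},\qquad c(\lambda)=\lambda\,(\rho(\lambda)-1).$$

We abbreviate these to $\rho$ and $c$. The first lemma provides one distribution of $\theta$ that serves all test systems.

**Lemma 2.1** *We have $\rho\le1+1/\lambda$. Moreover, there is a probability measure $\nu$ on $[0,\infty)$ such that*

$$\int g_\lambda(\mathcal T,\theta)\,d\nu(\theta)\le\rho\,h_\lambda(\mathcal T)\qquad\text{for every test system }\mathcal T. \tag{2.1}$$

*Proof* For one pair $(X,Y)$, put $m=\mathbb EX$ and $\Delta=\mathbb E|X|-|m|\ge0$. Then $\Delta^2+m^2\le\mathbb EX^2$, and

$$\varphi_\lambda(m,\mathbb EY)=\big(\mathbb E(Y-|X|)+\Delta\big)^2+\lambda m^2\le\Big(1+\frac1\lambda\Big)\mathbb E(Y-|X|)^2+(1+\lambda)(\Delta^2+m^2).$$

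Summing over the pairs gives $g_\lambda(\mathcal T,0)\le(1+1/\lambda)h_\lambda(\mathcal T)$.

Next, fix systems $\mathcal T_1,\dots,\mathcal T_k$ and $\delta>0$. We claim that the convex hull of the curve

$$\theta\mapsto\big(g_\lambda(\mathcal T_i,\theta)-\rho h_\lambda(\mathcal T_i)\big)_{i=1}^k$$

meets $(-\infty,\delta)^k$. Otherwise, separation gives weights $w_i\ge0$ with sum one such that $\sum_iw_i(g_\lambda(\mathcal T_i,\theta)-\rho h_\lambda(\mathcal T_i))\ge\delta$ for all $\theta$. The concatenation of the systems $\sqrt{w_i}\,\mathcal T_i$ then contradicts Definition 2.2.

Consequently, the sets

$$\mathcal K(\mathcal T,\delta)=\Big\{\nu:\int g_\lambda(\mathcal T,\theta)\,d\nu\le\rho h_\lambda(\mathcal T)+\delta\Big\}$$

of probability measures have the finite intersection property. They are weakly closed because $g_\lambda$ is continuous and nonnegative. Those with $V_{\mathcal T}>0$ are tight, hence compact. Therefore all the sets have a common element. ∎

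From now on, $\nu$ denotes such a measure.

**Lemma 2.2** *For every $\lambda>0$,*

$$\int(2\kappa\theta-\theta^2)\,d\nu\ge1-c,\qquad \int\theta^2\,d\nu\le\frac{c+\lambda}{2+\lambda}\le1. \tag{2.2}$$

*In particular, $1-2/\pi\le c\le1$.*

*Proof* Let $X$ be a uniform random sign and $Y=1+\lambda$. For this system,

$$h_\lambda=\lambda(1+\lambda),\qquad g_\lambda=(1+\lambda)(1+\lambda-2\kappa\theta+\theta^2). \tag{2.3}$$

Now (2.1) gives the first inequality. Since $2\kappa\theta-\theta^2\le\kappa^2$, it follows that $c\ge1-2/\pi$. Lemma 2.1 gives $c\le1$.

Next, let $X=Y$ equal $p^{-1/2}$ with probability $p$ and zero otherwise. Then $h_\lambda=\lambda$, and as $p\downarrow0$,

$$g_\lambda\to\theta^2\,\mathbb E\varphi_\lambda(\Gamma,\Gamma)=(2+\lambda)\theta^2.$$

Fatou's lemma and (2.1) give the second inequality. ∎

### 2.2 Bounds for small regularization parameters

**Lemma 2.3** *If $\lambda\le1/20$, then $0.45\le c\le0.56$. In particular, $\rho\ge10$.*

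*Proof* Suppose that $c<0.45$. By (2.2), the number $\tau=(\int\theta^2d\nu)^{1/2}$ is below $1/2$. Hence $1-c\le2\kappa\tau-\tau^2\le\kappa-1/4<0.55$, a contradiction.

For the upper bound, we first show that a normal variable $x$ with mean $m$ and variance $s^2>0$ satisfies

$$\mathbb E|x|\ge\kappa\sqrt{m^2+s^2}. \tag{2.4}$$

The function $\psi(z)=\mathbb E|\sqrt z+s\Gamma|$ is concave, because $\psi'(z)=\mathbb P(|\Gamma|\le\sqrt z/s)/(2\sqrt z)$ decreases. With an independent copy $\Gamma'$ of $\Gamma$, Jensen's inequality gives

$$\kappa\sqrt{m^2+s^2}=\mathbb E|m\Gamma'+s\Gamma|=\mathbb E\psi(m^2\Gamma'^2)\le\psi(m^2)=\mathbb E|x|.$$

Now fix $\theta=2/5$, and let $(x,t)$ be the $\theta$-Gaussian version of $(X,|X|)$. We claim that

$$e:=\mathbb E(t-|x|)^2+\lambda\mathbb Ex^2\le0.56\,\mathbb EX^2. \tag{2.5}$$

The claim is clear for constant $X$. Otherwise, we may assume that $\mathbb EX^2=1$ and $m=\mathbb EX\in[0,1)$. Put

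$$\eta=\mathbb E|X|\in[m,1],\qquad z=m^2,\qquad s^2=\operatorname{Var}x=0.16(1-z),\qquad \sigma^2=\mathbb Ex^2=0.16+0.84z.$$

The number $q=\mathbb E\operatorname{sign}x=\mathbb P(|\Gamma|\le m/s)$ is at most $\min\{1,\kappa m/s\}$. Therefore

$$s^2q^2\le\chi(z):=\min\{0.64z,\ 0.16(1-z)\}.$$

Gaussian integration by parts gives $\mathbb E(t|x|)=\eta\,\mathbb E|x|+q\operatorname{Cov}(t,x)$. Also, $2q|\operatorname{Cov}(t,x)|\le\operatorname{Var}t+s^2q^2$ and $\operatorname{Var}t=0.16(1-\eta^2)$. Hence

$$e\le\eta^2+0.32(1-\eta^2)-2\eta\,\mathbb E|x|+1.05\sigma^2+\chi(z).$$

For fixed $m$, the right side is convex in $\eta$, so it suffices to take $\eta=1$ and $\eta=m$. We use (2.4) in the first case and $\mathbb E|x|\ge m$ in the second. This gives $e\le\max\{e_1(z),e_2(z)\}$, where

$$e_1(z)=1-2\kappa\sigma+1.05\sigma^2+\chi(z),\qquad e_2(z)=0.488-0.438z+\chi(z).$$

Both functions are convex on $[0,0.2]$ and on $[0.2,1]$. At $z=0,\,0.2,\,1$, the values of $e_1$ are at most $0.530,\,0.559,\,0.455$, and those of $e_2$ are at most $0.488,\,0.529,\,0.050$. This proves (2.5).

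Finally, given $\mathcal T$, let $(x_j,t_j,d_j)$ be the $\theta$-Gaussian version of $(X_j,|X_j|,Y_j-|X_j|)$. Then $W_j^\theta$ has the law of $(x_j,t_j+d_j)$, and $\sum_j\mathbb Ed_j^2\le R_{\mathcal T}$ because $\theta\le1$. The Minkowski and Cauchy–Schwarz inequalities give

$$g_\lambda(\mathcal T,2/5)\le\big(\sqrt{R_{\mathcal T}}+\sqrt{0.56\,S_{\mathcal T}}\big)^2\le(1+0.56/\lambda)\,h_\lambda(\mathcal T).\qquad∎$$

### 2.3 Smooth label cover

An instance of smooth label cover consists of a regular graph $(\mathcal V,\mathcal E)$ and maps $\pi_{ev},\pi_{ew}:[L]\to[L']$ for each edge $e=(v,w)$, where $[L]=\{1,\dots,L\}$. A labeling $\ell:\mathcal V\to[L]$ *satisfies* $e$ if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$. The next theorem builds on a construction of Khot [12].

**Theorem 2.1** ([7]; see [2, Theorem 2.1]) *For all $\zeta,\gamma>0$, there are integers $L,L'$ depending on $(\zeta,\gamma)$, and an integer $t$ depending only on $\zeta$, such that it is NP-hard to distinguish between the following cases:*

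- *YES: some labeling satisfies all edges;*
- *NO: every labeling satisfies less than a fraction $\zeta$ of the edges.*

*This holds for instances with the following properties.*

(i) *For each vertex $v$ and labels $l\ne l'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(l)=\pi_{ev}(l')$.*

(ii) *Every fiber of every map $\pi_{ev}$ has at most $t$ elements.*

(iii) *Every set of $\delta|\mathcal V|$ vertices spans at least $\delta^2|\mathcal E|/2$ edges.*

## 3 Semidefinite rounding and approximation analysis

In this section we assume $b\ne0$, since otherwise $x=0$ is optimal. Write $x=u-v$ and $|x|=u+v$, where $u,v\ge0$ and $u_iv_i=0$.

A symmetric matrix $Z$ of order $2n+1$ defines a linear functional $\widetilde{\mathbb E}$ on quadratic polynomials in $(u,v)$ by $\widetilde{\mathbb E}[(1,u,v)(1,u,v)^T]=Z$. Let $\mathcal Z$ be the set of matrices satisfying

$$Z\succeq0,\qquad\widetilde{\mathbb E}1=1,\qquad\widetilde{\mathbb E}u_i\ge0,\quad\widetilde{\mathbb E}v_i\ge0,\quad\widetilde{\mathbb E}u_iv_i=0\quad(i=1,\dots,n).$$

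With $x=u-v$, define

$$R_Z=\widetilde{\mathbb E}\|Ax-u-v-b\|^2,\qquad S_Z=\widetilde{\mathbb E}\|x\|^2=\widetilde{\mathbb E}\|u+v\|^2,$$

$$\bar x=\widetilde{\mathbb E}x,\qquad\Sigma=\widetilde{\mathbb E}xx^T-\bar x\bar x^T\succeq0.$$

Each $x\in\mathbb R^n$ gives a rank-one element of $\mathcal Z$. Hence

$$\min_{Z\in\mathcal Z}(R_Z+\lambda S_Z)\le G^*,\qquad\min_{Z\in\mathcal Z}\Psi(R_Z,S_Z)\le F^*. \tag{3.1}$$

The first problem is a semidefinite program. The second can be solved by bisection, because $\Psi(R_Z,S_Z)\le\alpha$ is equivalent to the convex constraint $R_Z+(\lambda S_Z-\alpha)(1+S_Z)\le0$.

---

**Algorithm 1:** Semidefinite rounding for (1.2) or (1.4).

**Input:** $A$, $b$, $\lambda$, an accuracy $\varepsilon\in(0,1]$, and the objective $\Phi\in\{G,F\}$.

1. Solve the corresponding relaxation in (3.1) to obtain $Z$, $\bar x$ and $\Sigma$.
2. Compute a minimizer $x^{(0)}$ of $\|Ax-b\|$ subject to $\|x\|^2=S_Z$.
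3. For $k=1,\dots,\lceil24/\varepsilon^2\rceil$, draw an independent $\xi^k\sim N(0,\Sigma)$ and compute a minimizer $x^{(k)}$ of $\Phi$ on the ray $\{\bar x+\theta\xi^k:\theta\ge0\}$.
4. Return the point $x^{(k)}$, $k\ge0$, with the least value of $\Phi$.

---

The algorithm uses neither $\rho$ nor $\nu$. In the analysis we write $x^\theta=\bar x+\theta\xi$ with $\xi\sim N(0,\Sigma)$. Suppose that, for some $\theta$, the point $x^\theta$ meets a given bound with probability at least $\varepsilon^2/12$. Then the output meets that bound with probability at least $1-e^{-2}>2/3$.

### 3.1 Correction of the right-hand side

The following lemma carries estimates for test systems over to the relaxation.

**Lemma 3.1 (Transfer)** *Let $\Lambda$ be a continuous function such that $\int g_\lambda(\mathcal T,\theta)\,d\nu\le\Lambda(R_{\mathcal T},S_{\mathcal T})$ for all test systems. Then, for every $Z\in\mathcal Z$,*

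$$\int\mathbb E\,G(x^\theta)\,d\nu(\theta)\le\Lambda(R_Z,S_Z).$$

*Proof* First assume that all $\widetilde{\mathbb E}u_i$ and $\widetilde{\mathbb E}v_i$ are positive. The form $(p,q)\mapsto\widetilde{\mathbb E}[pq]$ is positive semidefinite on affine functions, and $u_i$ is orthogonal to $v_i$. By Bessel's inequality, the numbers

$$p_i=(\widetilde{\mathbb E}u_i)^2/\widetilde{\mathbb E}u_i^2,\qquad q_i=(\widetilde{\mathbb E}v_i)^2/\widetilde{\mathbb E}v_i^2$$

satisfy $p_i+q_i\le1$. Let $X_i$ equal $\widetilde{\mathbb E}u_i^2/\widetilde{\mathbb E}u_i$ with probability $p_i$, equal $-\widetilde{\mathbb E}v_i^2/\widetilde{\mathbb E}v_i$ with probability $q_i$, and equal zero otherwise. Its positive and negative parts $(X_i^+,X_i^-)$ have the same moments of order at most two as $(u_i,v_i)$.

Let $y=Ax-b$. Decompose $y_i=\beta_0+\beta_1u_i+\beta_2v_i+y_i'$ with $y_i'$ orthogonal to $1,u_i,v_i$. With an independent uniform sign $\epsilon_i$, put

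$$Y_i=\beta_0+\beta_1X_i^++\beta_2X_i^-+\epsilon_i\big(\widetilde{\mathbb E}y_i'^2\big)^{1/2}.$$

Then $(X_i^+,X_i^-,Y_i)$ has the same moments of order at most two as $(u_i,v_i,y_i)$. The resulting test system has $R_{\mathcal T}=R_Z$ and $S_{\mathcal T}=S_Z$. Moreover, $(X_i,Y_i)^\theta$ has the law of $(x_i^\theta,(Ax^\theta-b)_i)$. Thus $g_\lambda(\mathcal T,\theta)=\mathbb EG(x^\theta)$, and the claim follows.

For general $Z$, let $Z^\circ\in\mathcal Z$ be the moment matrix of a uniform $x\in\{-1,0,1\}^n$. Apply the claim to $(1-\delta)Z+\delta Z^\circ$, let $\delta\downarrow0$, and use Fatou's lemma. ∎

**Theorem 3.1** *For every $\lambda>0$, Algorithm 1 with $\Phi=G$ returns, with probability at least $2/3$, a point $x$ with $G(x)\le(1+\varepsilon)\rho(\lambda)G^*$.*

*Proof* By (2.1), Lemma 3.1 and (3.1), some $\theta$ satisfies $\mathbb EG(x^\theta)\le\rho G^*$. By Markov's inequality, $G(x^\theta)\le(1+\varepsilon)\rho G^*$ with probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon^2/12$. ∎

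### 3.2 Full correction with $\lambda\le1/20$

For (1.4), the bound $\rho(R+\lambda S)$ in (2.1) is too weak, since it can exceed $\rho\Psi(R,S)$ by a factor close to $1+S$. The next lemma reduces this factor to $1+S/\rho$.

**Lemma 3.2** *For every $\lambda>0$ and $Z\in\mathcal Z$,*

$$\int\mathbb E\,G(x^\theta)\,d\nu(\theta)\le(\rho+S_Z)\,\Psi(R_Z,S_Z).$$

*Proof* By Lemma 3.1, it suffices to treat a test system $\mathcal T$. Write $R=R_{\mathcal T}$, $S=S_{\mathcal T}$, $P=R/(1+S)$ and $\Psi=P+\lambda S$.

If $(\rho-1)R\le\lambda S$, then $\rho P\le P+(\rho-1)R\le\Psi$. By (2.1),

$$\int g_\lambda\,d\nu\le\rho(R+\lambda S)=\rho\Psi+\rho PS\le(\rho+S)\Psi.$$

Otherwise, choose $\gamma\in[0,1)$ with $(\rho-1)\gamma^2R=\lambda S$. Put $D_j=Y_j-|X_j|$, and let $\mathcal T'$ consist of the pairs $(X_j,|X_j|+\gamma D_j)$. Then

$$h_\lambda(\mathcal T')=\gamma^2R+\lambda S=\rho\gamma^2R.$$

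Take the $\theta$-Gaussian version of the triple $(X_j,|X_j|,D_j)$. The Gaussian pairs of $\mathcal T$ and $\mathcal T'$ then differ by $(0,(1-\gamma)D_j^\theta)$. Since $\int\theta^2d\nu\le1$, we have $\int\sum_j\mathbb E(D_j^\theta)^2d\nu\le R$. Minkowski's inequality and (2.1) for $\mathcal T'$ give

$$\Big(\int g_\lambda(\mathcal T,\theta)\,d\nu\Big)^{1/2}\le\rho\gamma\sqrt R+(1-\gamma)\sqrt R=\sqrt{(1+S)P}+\sqrt{(\rho-1)\lambda S}.$$

By the Cauchy–Schwarz inequality, the square of the right side is at most $(\rho+S)(P+\lambda S)$. ∎

The remaining excess $S\Psi$ is paid for by the denominator of $F$ at the rounded point.

**Lemma 3.3** *Let $\lambda\le1/20$ and $Z\in\mathcal Z$. Put $S=S_Z$, $\Psi=\Psi(R_Z,S_Z)$, $\alpha=\rho\Psi$, and*

$$H(\theta)=\big(\alpha\,\mathbb E\|x^\theta\|^2-\lambda\,\mathbb E\|x^\theta\|^4\big)_+.$$

*Then $\int H\,d\nu\ge S\Psi$.*

*Proof* We may assume $S>0$. Since $\mathbb E\|x^\theta\|^2=\|\bar x\|^2+\theta^2\operatorname{tr}\Sigma$, we have $\mathbb E\|x^\theta\|^2=zS$ for some $z=z(\theta)$ between $\theta^2$ and $1$. Every normal variable $x$ satisfies $\mathbb Ex^4\le3(\mathbb Ex^2)^2$. Minkowski's inequality therefore gives

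$$\mathbb E\|x^\theta\|^4\le3\big(\mathbb E\|x^\theta\|^2\big)^2. \tag{3.2}$$

Together with $\lambda S\le\Psi$, this yields

$$H(\theta)\ge S\Psi\,(\rho z-3z^2)_+. \tag{3.3}$$

Define $\vartheta=\min\{\theta,\kappa\}$ for $\theta\le2\kappa$, and $\vartheta=0$ for $\theta>2\kappa$. We claim that

$$(\rho z-3z^2)_+\ge(\rho-3)\vartheta^2. \tag{3.4}$$

This is clear for $\theta>2\kappa$. Otherwise $\vartheta^2\le z\le4\kappa^2$. If $z\le1$, then $\rho z-3z^2\ge(\rho-3)z$. If $1\le z\le4\kappa^2$, concavity gives

$$\rho z-3z^2\ge\min\{\rho-3,\ 4\kappa^2(\rho-12\kappa^2)\}\ge(\rho-3)\kappa^2,$$

because $\rho\ge10>16\kappa^2-1$. This proves (3.4).

Let $\tau=(\int\vartheta^2d\nu)^{1/2}\le\kappa$. By (3.3) and (3.4), it remains to show that $(\rho-3)\tau^2\ge1$. Since $2\kappa\theta-\theta^2\le2\kappa\vartheta-\vartheta^2$, inequality (2.2) gives

$$1-c\le2\kappa\tau-\tau^2. \tag{3.5}$$

The right side increases on $[0,\kappa]$ and is below $0.44$ at $\tau=0.35$. Thus $c\le0.56$ forces $\tau>0.35$.

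If $\tau\ge0.38$, then $(\rho-3)\tau^2\ge7\cdot0.38^2>1$. If $\tau<0.38$, then (3.5) gives $c>0.53$, so $\rho-3\ge20c-2>8.6$. In that case $(\rho-3)\tau^2>8.6\cdot0.35^2>1$. ∎

**Theorem 3.2** *Let $0<\lambda\le1/20$. Algorithm 1 with $\Phi=F$ returns, with probability at least $2/3$, a point $x$ with*

$$F(x)\le(1+\varepsilon)\,\rho(\lambda)\,\Psi(R_Z,S_Z)\le(1+\varepsilon)\,\rho(\lambda)\,F^*.$$

*Proof* We use the notation of Lemma 3.3. Here $\alpha>0$ because $b\ne0$, and $H$ is bounded by $\alpha^2/(4\lambda)$. Lemmas 3.2 and 3.3 give $\int(\mathbb EG(x^\theta)-H(\theta))\,d\nu\le\alpha$. Fix $\theta$ with $\mathbb EG(x^\theta)-H(\theta)\le\alpha$, and let $\mathcal A$ be the event $F(x^\theta)\le(1+\varepsilon)\alpha$.

If $H(\theta)=0$, then $\mathbb EF(x^\theta)\le\mathbb EG(x^\theta)\le\alpha$. Markov's inequality gives $\mathbb P(\mathcal A)\ge\varepsilon/2$.

If $H(\theta)>0$, put $Q=1+\|x^\theta\|^2$. The identity $QF(x^\theta)=G(x^\theta)+\lambda\|x^\theta\|^4$ shows that

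$$\mathbb E[QF(x^\theta)]\le\alpha\,\mathbb EQ.$$

It follows that $\mathbb E[Q\mathbf 1_{\mathcal A}]\ge\frac{\varepsilon}{1+\varepsilon}\mathbb EQ$. By (3.2), $\mathbb EQ^2\le3(\mathbb EQ)^2$. The Cauchy–Schwarz inequality now gives $\mathbb P(\mathcal A)\ge\varepsilon^2/12$. ∎

### 3.3 Full correction with arbitrary $\lambda$

**Theorem 3.3** *For every $\lambda>0$, Algorithm 1 with $\Phi=F$ returns a point $x$ with*

$$F(x)\le\Big(1+\frac2{\sqrt\lambda}+\frac4\lambda\Big)F^*.$$

*Proof* Write $R=R_Z$, $S=S_Z$, $P=R/(1+S)$ and $\Psi=P+\lambda S$. If $S=0$, then $F(x^{(0)})=\|b\|^2=\Psi$.

If $S>0$, the optimality conditions for the trust-region problem [17] give a real number $\omega$ such that $x^{(0)}$ minimizes $\|Ax-b\|^2+\omega\|x\|^2$ over $\mathbb R^n$. The functional $\widetilde{\mathbb E}$ is nonnegative on nonnegative quadratics, and $\widetilde{\mathbb E}\|x\|^2=\|x^{(0)}\|^2$. Hence

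$$\|Ax^{(0)}-b\|^2\le\widetilde{\mathbb E}\|Ax-b\|^2\le(\sqrt R+\sqrt S)^2.$$

Consequently, $R(x^{(0)})\le(\sqrt R+2\sqrt S)^2$, and

$$F(x^{(0)})\le(\sqrt P+2\sqrt S)^2+\lambda S=\Psi+4\sqrt{PS}+4S\le\Big(1+\frac2{\sqrt\lambda}+\frac4\lambda\Big)\Psi.\qquad∎$$

**Remark 3.1** *For rational data, Algorithm 1 can be implemented in time polynomial in the input length and $1/\varepsilon$, at the cost of one more factor $1+\varepsilon$. Indeed, let $r_0=\min\{1,\|b\|/(2\|A\|+2)\}$. Considering $\|x\|\le r_0$ and $\|x\|>r_0$ separately gives*

$$G^*\ge F^*\ge\min\{\|b\|^2/8,\ \lambda r_0^2\}.$$

*All relevant norms and Lipschitz constants are at most exponential in the input length, so polynomially many bits of accuracy suffice.*

*The estimates above hold for every $Z\in\mathcal Z$, and $Z^\circ$ is strictly feasible. Thus the ellipsoid method [6] can be used in Step 1. Step 2 is a trust-region problem [21]. On each ray in Step 3, the objective has at most $n+1$ smooth pieces, whose stationary points are roots of polynomials of degree at most five.*

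**Remark 3.2** *The output may be used as the starting point of any method that does not increase $F$, such as Algorithm 1 of [3]. The critical point reached then inherits the bounds of Theorems 3.2 and 3.3.*

## 4 Hardness of approximation

In this section, we turn any test system into a family of hard instances of (1.1).

### 4.1 Two auxiliary lemmas

Fix $\mu>0$ and a test system $\mathcal T$ with $V_{\mathcal T}>0$. Let $g_*=\inf_\theta g_\mu(\mathcal T,\theta)$ and $m_j=\mathbb EW_j$. For $a\in\mathbb R^L$, define

$$f(a)=\sum_j\mathbb E\,\varphi_\mu\Big(m_j+\sum_{l=1}^La(l)\,(W_j^{(l)}-m_j)\Big),$$

where the $W_j^{(l)}$ are independent copies of $W_j$. Call $a$ *$(B,\beta)$-peaked* if $\|a\|\le B$ and $\|a\|_\infty>\beta$.

**Lemma 4.1** *For every $\delta>0$, there are $B,\beta>0$, independent of $L$, such that $f(a)\ge g_*-\delta$ whenever $a$ is not $(B,\beta)$-peaked.*

*Proof* Since $f(a)\ge\mu V_{\mathcal T}\|a\|^2$, we can choose $B$ so that $f(a)\ge g_*$ for $\|a\|>B$. Suppose that no $\beta$ works. Then there are vectors $a^k$, of arbitrary dimensions, with

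$$\|a^k\|\to\theta\le B,\qquad\|a^k\|_\infty\to0,\qquad f(a^k)<g_*-\delta.$$

By the Lindeberg central limit theorem, the $j$th argument of $\varphi_\mu$ converges in distribution to $W_j^\theta$. Its fourth moments are bounded, and $\varphi_\mu$ is continuous with quadratic growth. Hence $f(a^k)\to g_\mu(\mathcal T,\theta)\ge g_*$, a contradiction. ∎

Given a smooth label cover instance, let $\mathcal H$ be the space of families $a=(a_v)_{v\in\mathcal V}$, with $a_v\in\mathbb R^L$, such that

$$\sum_{l\in\pi_{ev}^{-1}(i)}a_v(l)=\sum_{l\in\pi_{ew}^{-1}(i)}a_w(l)\qquad\text{for all }e=(v,w)\in\mathcal E,\ i\in[L']. \tag{4.1}$$

The next lemma is the decoding argument of [2, 7]. We include its proof in the form needed here.

**Lemma 4.2** *For all $B,\beta,\delta>0$, the parameters $\zeta,\gamma$ in Theorem 2.1 can be chosen so that the following holds. For every NO instance and every $a\in\mathcal H$, fewer than $\delta|\mathcal V|$ of the vectors $a_v$ are $(B,\beta)$-peaked.*

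*Proof* Put $\zeta=\delta^2\beta^4/(64B^4)$, and let $t$ be the corresponding fiber bound. Put $D=16t^2B^2/\beta^2$ and $\gamma=\delta^2/(4D^2)$. Suppose that the set $\mathcal V_0$ of peaked vertices has at least $\delta|\mathcal V|$ elements. For $v\in\mathcal V_0$, let

$$I_v=\{l:|a_v(l)|\ge\beta/2\},\qquad J_v=\{l:|a_v(l)|\ge\beta/(4t)\}.$$

Then $1\le|I_v|\le4B^2/\beta^2$ and $|J_v|\le D$.

By Theorem 2.1(i), at most $\gamma D^2|\mathcal E|$ edges $e$ have an endpoint $v\in\mathcal V_0$ for which $\pi_{ev}$ is not injective on $J_v$. By (iii), at least $\delta^2|\mathcal E|/4$ edges inside $\mathcal V_0$ therefore have this injectivity at both ends.

Take such an edge $e=(v,w)$ and a label $l$ with $|a_v(l)|>\beta$. For $i=\pi_{ev}(l)$, the left side of (4.1) exceeds $3\beta/4$ in absolute value, by (ii). On the right side, the labels outside $J_w$ contribute at most $\beta/4$, and at most one label lies in $J_w$. Hence some $l'\in I_w$ has $\pi_{ew}(l')=i$.

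Now label each $v\in\mathcal V_0$ independently and uniformly from $I_v$. The expected fraction of satisfied edges is at least $(\delta^2/4)(\beta^2/(4B^2))^2=\zeta$. This is impossible in a NO instance. ∎

### 4.2 Reduction to a square system

**Lemma 4.3** *Fix $\mu,\varepsilon>0$ and a test system $\mathcal T$ with $V_{\mathcal T}>0$. It is NP-hard to distinguish between the following cases for a rational AVE (1.1):*

- *YES: some $x$ satisfies $|R(x)-R_{\mathcal T}|\le\varepsilon$ and $\big|\|x\|^2-S_{\mathcal T}\big|\le\varepsilon$;*
- *NO: every $x$ satisfies $R(x)+\mu\|x\|^2\ge g_*-\varepsilon$.*

*This holds for infeasible AVEs in which $\|A\|$ and $\|b\|$ are bounded by a constant depending only on $\mu,\varepsilon,\mathcal T$.*

*Proof* The numbers $R_{\mathcal T}$ and $S_{\mathcal T}$ depend continuously on the values and probabilities in $\mathcal T$. So does $g_*$, since $g_\mu\ge\mu\theta^2V_{\mathcal T}$ confines the minimization to a compact interval. We may therefore assume that the $W_j$ are rational functions on a finite set $\Omega$ with the uniform measure.

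Fix a small $\delta>0$. Choose $B,\beta$ by Lemma 4.1, and then $\zeta,\gamma$ by Lemma 4.2. Given a smooth label cover instance, put $N=|\mathcal V||\Omega|^L$. For each vertex $v$, each index $j$ and each $\omega\in\Omega^L$, create $N$ identical coordinates carrying the pair

$$\frac1N\Big(m_j+\sum_{l=1}^La_v(l)\,(W_j(\omega_l)-m_j)\Big).$$

This defines rational affine maps $a\mapsto x(a)$ and $a\mapsto y(a)$ of polynomial size, with

$$\|y(a)-|x(a)|\|^2+\mu\|x(a)\|^2=\frac1{|\mathcal V|}\sum_vf(a_v). \tag{4.2}$$

Put $x_0=x(0)$ and $y_0=y(0)$. Let $\Pi$ be the orthogonal projector onto $\{x(a)-x_0:a\in\mathcal H\}$. The centered summands have mean zero and are independent, so

$$\Pi x_0=0,\qquad\|x(a)-x_0\|^2=\frac{V_{\mathcal T}}{|\mathcal V|}\sum_v\|a_v\|^2.$$

The norm identity also holds for $y$, with $\sum_j\operatorname{Var}Y_j$ in place of $V_{\mathcal T}$. Hence $T:x(a)-x_0\mapsto y(a)-y_0$ is a well-defined linear map whose norm is bounded in terms of $\mathcal T$. For a large integer $M$, consider the square AVE in the variables $(x,x')$ given by

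$$\begin{pmatrix}T\Pi&0\\M(I-\Pi)&0\end{pmatrix}\begin{pmatrix}x\\x'\end{pmatrix}-\begin{pmatrix}|x|\\|x'|\end{pmatrix}=\begin{pmatrix}-y_0\\Mx_0\end{pmatrix}. \tag{4.3}$$

Its data are rational and computable in polynomial time. Their norms are bounded in terms of $M$ and $\mathcal T$.

In the YES case, let $a_v$ be the unit vector of the label of $v$. Then $a\in\mathcal H$. The point $(x(a),0)$ has squared residual $R_{\mathcal T}$ and squared norm $S_{\mathcal T}$.

In the NO case, take any $(x,x')$. Write $\hat x=x_0+\Pi x=x(a)$ with $a\in\mathcal H$, and let $d=\|x-\hat x\|$. Denote by $G_1$ and $G_2$ the contributions of the two blocks of (4.3) to $R+\mu\|\cdot\|^2$. Then

$$G_1=\|y(a)-|x|\|^2+\mu\|x\|^2,\qquad G_2\ge\frac{\mu}{1+\mu}M^2d^2,$$

where the second bound uses $\varphi_\mu(s,t)\ge\mu t^2/(1+\mu)$.

Let $\widehat G$ be the value of (4.2). Lemmas 4.1 and 4.2, together with $f\ge0$, give $\widehat G\ge(1-\delta)(g_*-\delta)$. The triangle inequality gives $\sqrt{\widehat G}\le\sqrt{G_1}+\sqrt{1+\mu}\,d$. Therefore

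$$(1-\delta)(g_*-\delta)\le\Big(1+\frac{(1+\mu)^2}{\mu M^2}\Big)(G_1+G_2).$$

For sufficiently small $\delta$ and a sufficiently large constant $M$, this is the required bound.

Finally, append one variable $x''$ and the equation $-|x''|=\eta$, with a small rational $\eta>0$. This makes the AVE infeasible. It preserves the NO bound and adds only $\eta^2$ to the residual in the YES case. ∎

### 4.3 The approximation thresholds

**Theorem 4.1** *Fix a rational $\lambda>0$. The following tasks are NP-hard, even for infeasible AVEs whose data are bounded in norm by a constant depending only on $\lambda$ and the ratio:*

(i) *approximating $G^*$ or $F^*$ within any fixed ratio $\varrho$ with $1\le\varrho<\rho(\lambda)$;*

(ii) *approximating $F^*$ within the ratio $1+1/(9\sqrt\lambda)$.*

*Proof* (i) Take $\mu=\lambda$ and a test system with $g_*>\varrho\,h_\lambda(\mathcal T)>0$. We have $V_{\mathcal T}>0$, since otherwise every $X_j$ is constant and $g_\lambda(\mathcal T,1)=h_\lambda(\mathcal T)$. After multiplying $\mathcal T$ by a small positive number, we may also assume that

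$$\frac{g_*}{1+g_*/\lambda}>\varrho\,h_\lambda(\mathcal T).$$

Apply Lemma 4.3. In the YES case,

$$F^*\le G^*\le h_\lambda(\mathcal T)+(1+\lambda)\varepsilon.$$

In the NO case, a point with $F(x)\le g_*$ has $\|x\|^2\le g_*/\lambda$. Since $F(x)\ge G(x)/(1+\|x\|^2)$, we obtain

$$G^*\ge F^*\ge\frac{g_*-\varepsilon}{1+g_*/\lambda}.$$

For small $\varepsilon$, the quotient of the two bounds exceeds $\varrho$.

(ii) For $\lambda<1$, the claim follows from (i) and $c\ge1-2/\pi$. Let $\lambda\ge1$ and $\mu=\sqrt{1+4\lambda}-1$, so that $\mu^2+2\mu=4\lambda$. Let $\mathcal T$ consist of a uniform sign $X$ and the constant $Y=1+\mu$. Then $R_{\mathcal T}=\mu^2$ and $S_{\mathcal T}=1$. Formula (2.3), with $\mu$ in place of $\lambda$, gives

$$g_*+\mu=4\lambda+\Delta,\qquad\text{where }\Delta=(1-\kappa^2)\sqrt{1+4\lambda}.$$

In the YES case of Lemma 4.3, $F^*\le\Psi(\mu^2,1)+O(\varepsilon)=3\lambda-\mu+O(\varepsilon)$. In the NO case, writing $s=\|x\|^2$, we have

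$$F(x)\ge\frac{4\lambda+\Delta-\varepsilon}{1+s}+\lambda(1+s)-\mu-\lambda\ge2\sqrt{\lambda(4\lambda+\Delta-\varepsilon)}-\mu-\lambda.$$

Now $0.72\sqrt\lambda\le\Delta\le0.82\lambda$. As $\varepsilon\downarrow0$, the difference between the two bounds therefore tends to

$$\frac{\Delta}{1+\sqrt{1+\Delta/(4\lambda)}}\ge\frac{0.72\sqrt\lambda}{2.1}>\frac{\sqrt\lambda}3.$$

The YES bound is below $3\lambda$ for small $\varepsilon$. Thus the quotient exceeds $1+1/(9\sqrt\lambda)$. ∎

Define the *approximation threshold* of a problem as the infimum of the ratios that randomized polynomial-time algorithms achieve on all instances with probability at least $2/3$. Theorems 3.1–3.3, Remark 3.1 and Theorem 4.1 give the main result.

**Theorem 4.2** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix a rational $\lambda>0$.*

(i) *The approximation threshold of (1.2) equals $\rho(\lambda)$.*

(ii) *If $\lambda\le1/20$, the approximation threshold of (1.4) equals $\rho(\lambda)$.*

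(iii) *For every $\lambda$, the approximation threshold of (1.4) lies between*

$$1+\max\Big\{\frac{1-2/\pi}{\lambda},\ \frac1{9\sqrt\lambda}\Big\}\qquad\text{and}\qquad1+\frac2{\sqrt\lambda}+\frac4\lambda.$$

**Remark 4.1** *For $\lambda>81$, the lower bound in (iii) exceeds $1+1/\lambda\ge\rho(\lambda)$. Statement (ii) therefore cannot hold for all $\lambda$. We do not claim that $1/20$ is the largest value for which it holds.*

## 5 Conclusion

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we have identified the best polynomial-time approximation ratio for the Tikhonov regularized correction of an AVE when $\lambda\le1/20$, and for the correction of the right-hand side alone when $\lambda$ is arbitrary. In both cases a basic semidefinite relaxation with Gaussian line searches is optimal. For the full correction with any $\lambda$, the threshold is $1+\Theta(\lambda^{-1}+\lambda^{-1/2})$.

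Two questions remain open. One is whether $\rho(\lambda)$ has a closed form. The other is the exact threshold of (1.4) for $\lambda>1/20$.
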